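\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\CPWL}{\textbf{CPWL}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\SYS}{\mathcal{S}}
\newcommand{\Int}{\operatorname{int}}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\av}[1]{\langle #1\rangle}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newtheorem{Problem}{Problem}

\begin{document}
\begin{frontmatter}
\title{Approximate Realization of Nonlinear Systems by
Piecewise Linear Models of Fixed Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask when a nonlinear system can be approximated to every accuracy by
continuous piecewise-linear models with $K$ modes and $N$ states, where $K$ and
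$N$ are fixed and the coefficients are unrestricted. For a smooth autonomous
system of dimension $d$ on a compact forward invariant set, and for finite time
horizons, we express the least $N$ through the ranks of a Hankel matrix, up to an
additive term $600(d+K)$. For a scalar output, two modes and $600(d+1)$ states
suffice, whatever the system, the accuracy and the horizon. On a trapping set,
the guarantee extends to all time windows of a given length and to an open set of
model states, provided that $K\ge2$ and that either $K$ exceeds the number of
outputs or the output has no undamped harmonic component.
\end{abstract}

\end{frontmatter}

\section{Introduction}

This paper studies how large a piecewise-linear model must be in order to
reproduce a given nonlinear system. We show that the size need not depend on the
accuracy.

\textbf{Contribution of the paper}
We consider a smooth autonomous system with $d$ states and $p$ outputs on a
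compact forward invariant set. Our models are \emph{continuous piecewise-linear
systems} (\CPWL{s}): the state determines the mode, and the state never jumps.
Let $N_{\min}(K)$ be the least $N$ such that \CPWL{s} with $K$ modes and $N$
states approximate the output trajectories to every accuracy on every finite
horizon. Let $\rho(k)$ be the rank of the first $k$ block rows of the Hankel
matrix of the system, and put
\begin{equation}
\label{eq:nstar}
 N_*(K)=\sup_{k\ge0}\,\{\rho(k)-(K-1)k\}.
\end{equation}
Our main result is that, with $m=\min\{K-1,p\}$,
\[
 N_*(K)\le N_{\min}(K)\le N_*(K)+600(d+m).
\]
If the system is observable and the invariant set has interior, then also
$N_{\min}(K)\ge d$, so a term linear in $d$ is needed.

Since $\rho(k)\le pk$, we have $N_*(p+1)=0$. Thus \emph{every such system with a
scalar output is a limit of linear systems of order at most $600(d+1)$ in
feedback with a single absolute value}.

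We also prove a version for unbounded time. It requires $K\ge2$, a trapping set
and, if $K\le p$, the absence of undamped harmonic output components. Under these
assumptions, models of the same size are accurate on the whole time axis for
compact sets of interior states attracted to stable equilibria. The size does not
depend on the number of these equilibria.

These are existence results. The gains and frequencies of our models grow without
bound as the error decreases. We give no estimate of this growth and no
identification algorithm. The constant $600$ has not been optimized.

\textbf{Motivation}
\cite{WPP} proposed to describe complex biological dynamics by piecewise-linear
systems with one mode for each equilibrium. Their systems may switch and reset
freely. They proved that a piecewise-analytic signal has a realization exactly
when its Hankel matrix has finite rank, and that one mode is then enough. To give
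the modes a meaning, they bounded both the number of modes and the dimension, and
characterized the resulting \emph{$K-N$ realizations}.

That theory is exact, whereas the intended applications are approximate. With
free resets the approximate question is empty, because one mode with $p$ states
produces every piecewise-constant signal. We therefore pose the $K-N$ problem for
models that predict their own future. The Hankel matrix still gives the answer,
but the relevant quantity is now the growth of its rank.

\textbf{Related work}
Interpolating a smooth vector field on a grid gives error $\varepsilon$ with
$O(\varepsilon^{-d/2})$ modes. The size of the model also grows with the accuracy
in the universal approximation theorems of \cite{BoydChua}, \cite{Funahashi} and
\cite{Lanthaler}. A single nonlinearity is used by \cite{Appeltant} and
\cite{Stelzer}, together with delay lines and external modulation, and by
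\cite{DuanCai}, together with an external switching schedule.

The closest results are those on universality at fixed size.
\cite{BournezPouly}, answering a question of \cite{Rubel}, found one polynomial
differential equation that approximates any given signal from a specially chosen
initial state. \cite{Abadie} approximate a continuous function by running a fixed
discrete-time piecewise-linear recurrent network for longer and longer.
\cite{MaiorovPinkus} and \cite{Yarotsky} constructed universal feedforward
networks of fixed size, and Yarotsky showed that piecewise-linear activations
cannot give such networks. Here an entire flow is approximated, in its own time
scale, by an autonomous piecewise-linear system with the least possible number of
modes.

Several ingredients are borrowed. Yarotsky uses Kronecker's theorem to store a
table in one real parameter. Smoothing a nonlinearity by dither is classical
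\citep{Zames}. So is embedding a vector field in a Hamiltonian that is linear in
the conjugate variables; \cite{TsangCaves} use this to avoid back-action, as we
do. Proposition \ref{prop:limits} collects standard averaging and singular
perturbation arguments \citep{Khalil}. Proposition \ref{prop:linear} adapts the
usual passage from linear differential relations to a state-space form
\citep{Willems}.

\textbf{Outline of the paper}
\S\ref{sect:def} defines the models and the problem. \S\ref{sect:approx}
constructs models of fixed size. \S\ref{sect:real} contains the realization
theorems, and \S\ref{sect:ident} gives consequences for identification and
examples.

\textbf{Notation}
Smooth means $C^\infty$. We write $\TT=\R/2\pi\mathbb{Z}$, and $\ii$ for the
imaginary unit. The brackets $\av{\cdot}$ denote the mean over a torus of phases,
specified in each case.

\section{Continuous piecewise-linear systems (CPWL)}
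\label{sect:def}

The system to be modelled is
\begin{equation}
\label{eq:sys}
 \SYS:\quad \dot x=F(x),\quad y=h(x),\quad x(0)\in X.
\end{equation}
Here $F:\R^d\to\R^d$ and $h:\R^d\to\R^p$ are smooth, and $X$ is nonempty, compact
and forward invariant. We denote the flow by $\Phi_t$ and the Lie derivative
along $F$ by $L$. We call $X$ \emph{trapping} if $\Phi_t(X)\subseteq\Int X$ for
all $t>0$. We call $\SYS$ \emph{observable} if distinct points of $X$ have
distinct output trajectories.

\begin{Definition}[CPWL]
A \CPWL\ with $K$ modes and of order $N$ is a system $\dot z=f(z)$, $y=g(z)$ on
$\R^N$ such that $(f,g)$ is continuous and agrees at each point with one of $K$
fixed affine maps.
\end{Definition}

The affine maps need not be distinct, and the regions of the modes need not be
convex or connected. The map $(f,g)$ is globally Lipschitz, so the flow $\Psi_t$
is well defined. Our lower bounds hold for all \CPWL{s}. Our constructions use
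only \emph{slab models with $m$ thresholds},
\begin{equation}
\label{eq:slab}
 \dot z=Az+a+\sum_{k=1}^m b_k\,|c^Tz-\beta_k|,\qquad y=Cz+c_0 .
\end{equation}
Their switching hyperplanes are parallel, so they have $m+1$ modes.

\begin{Definition}[$K-N$ approximability]
\label{def:approx}
The system $\SYS$ is \emph{$K-N$ approximable} if for all $\varepsilon,T>0$ there
are a \CPWL\ with $K$ modes and of order at most $N$, and a continuous map
$\iota$ from $X$ to its state space, such that
\[
 \|g(\Psi_t(\iota(x)))-h(\Phi_t(x))\|\le\varepsilon
\]
for all $x\in X$ and $t\in[0,T]$. The least such $N$ is denoted by
$N_{\min}(K)$. It is $+\infty$ if there is none.
\end{Definition}

The order must be independent of $\varepsilon$ for this notion to have content.
Otherwise one mode would do, since chains of integrators generate all polynomials
in $t$.

\begin{Problem}[Approximate $K-N$ realization]
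Determine, from the outputs of $\SYS$, for which $K$ the number $N_{\min}(K)$ is
finite and how large it is.
\end{Problem}

\section{Approximation by \CPWL{s} of fixed size}
\label{sect:approx}

In this section we approximate a system with $m$ outputs by slab models with $m$
thresholds. The construction is a chain of limits, so we need a notion of
approximation that can be composed. \emph{The horizon $T>0$ is fixed throughout
the section.}

\begin{Definition}[Trapped system]
A \emph{trapped system} $(\mathcal M,G,g,U)$ consists of a space
$\mathcal M=\TT^a\times\R^b$, a locally Lipschitz vector field $G$ with flow
$\Phi^G_t$, a continuous output map $g$ and a nonempty compact set $U$. We
require that solutions from $U$ exist on $[0,T]$ and that
$\Phi^G_T(U)\subseteq\Int U$.
\end{Definition}

\begin{Definition}[Simulation]
\label{def:sim}
A trapped system $(\mathcal M',G',g',U')$ \emph{$\varepsilon$-simulates}
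$(\mathcal M,G,g,U)$ if there are continuous maps $\Pi:\mathcal M'\to\mathcal M$
and $\iota:\mathcal M\to\mathcal M'$ with the following properties. First,
$\Pi\circ\iota=\mathrm{id}$, $\Pi(U')\subseteq U$, $\iota(U)\subseteq U'$ and
$\iota(\Int U)\subseteq\Int U'$. Second, for $z\in U'$ and $t\in[0,2T]$,
\[
\begin{split}
 \dist\big(\Pi(\Phi^{G'}_t(z)),\Phi^G_t(\Pi(z))\big)&\le\varepsilon,\\
 \|g'(\Phi^{G'}_t(z))-g(\Phi^G_t(\Pi(z)))\|&\le\varepsilon .
\end{split}
\]
A trapped system is a \emph{limit} of a class of systems if, for every
$\varepsilon>0$, it is $\varepsilon$-simulated by a member of the class with a
suitable set $U'$.
\end{Definition}

A limit of limits is a limit. Indeed, the maps can be composed, and $\Pi$ is
uniformly continuous near the compact set swept by $U'$ during $[0,2T]$. A smooth
change of coordinates in the simulating system does not affect the definition.

A slab model is called \emph{clocked} if its state splits as $(z_1,z_2)$, where
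$\dot z_1=A_0z_1$ with $A_0$ skew-symmetric, and if a smoothly embedded torus
$\mathcal T$ invariant under $e^{A_0t}$ is specified. We regard it as a system on
the invariant set $\{z_1\in\mathcal T\}$.

\begin{Theorem}[Models of fixed size]
\label{theo:core}
Let $F$ and $v:\R^d\to\R^m$ be smooth, $m\ge1$, and let $(\R^d,F,v,X)$ be a
trapped system. Then it is a limit of clocked slab models with $m$ thresholds and
of order at most $600(d+m)$.
\end{Theorem}

The proof has two halves. First we replace the system by a periodically forced
quadratic system with $O(d+m)$ terms. Then we place each variable of that system
on its own carrier frequency, and let one absolute value perform all the
multiplications.

\subsection{Three elementary limits}

\begin{Proposition}
\label{prop:limits}
A trapped system $(\mathcal M,G,g,U)$ is a limit of each of the following
families. All vector fields are assumed locally Lipschitz and all output maps
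continuous.
\begin{enumerate}
\item[(i)] \emph{Perturbation.} The systems $\dot\xi=G_\nu(\xi)$ with output $g$,
where $G_\nu\to G$ uniformly on compact sets.
\item[(ii)] \emph{Averaging.} The systems $\dot\theta=\Lambda\omega$,
$\dot\xi=G'(\theta,\xi)$ with output $g(\xi)$, for $\Lambda>0$. Here $\theta$
lies in a torus, the entries of $\omega$ are rationally independent, and the mean
of $G'$ over $\theta$ is $G$.
\item[(iii)] \emph{Relaxation.} The systems
\[
 \dot\xi=G'(\xi,u),\qquad \dot u=\kappa(P(\xi)-u)+E(\xi,u)
\]
with output $g'(\xi,u)$, for $\kappa>0$. Here $P$ is $C^1$,
$G'(\xi,P(\xi))=G(\xi)$ and $g'(\xi,P(\xi))=g(\xi)$.
\end{enumerate}
\end{Proposition}

\begin{pf}
Let $\bar\xi$ solve the original system with $\bar\xi(0)=\xi(0)\in U$. We make
all estimates on $[0,2T]$ and in a fixed compact neighborhood of these solutions.
The estimates show that $\xi$ stays in that neighborhood.

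In case (i), Gronwall's inequality gives $\xi\to\bar\xi$ uniformly. Take $U'=U$.

In case (ii), the integrals $\int_0^t[G'(\theta,\bar\xi)-G(\bar\xi)]$ tend to zero
as $\Lambda\to\infty$, uniformly in $t$ and in the initial data. To see this,
freeze $\bar\xi$ on short intervals and apply Weyl's equidistribution theorem,
which is uniform in $\theta(0)$. Gronwall's inequality again gives
$\xi\to\bar\xi$. Take for $U'$ the product of the torus and $U$, and put
$\iota(\xi)=(0,\xi)$.

In case (iii), put $e=u-P(\xi)$, $U'=\{\xi\in U,\ \|e\|\le\eta\}$ and
$\iota(\xi)=(\xi,P(\xi))$. While $\|e\|\le1$, we have $\dot e=-\kappa e+O(1)$.
Hence $\|e(t)\|\le\eta\exp(-\kappa t)+O(1/\kappa)$, and the distance from $\xi$ to
$\bar\xi$ is $O(\eta+1/\kappa)$. Choose $\eta$ small and then $\kappa$ large, so
that also $\|e(T)\|<\eta$.

In each case $\Pi$ is the projection onto $\xi$. The new system is trapped because
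$\Phi^G_T(U)$ is a compact subset of $\Int U$.
\end{pf}

\subsection{Reduction to quadratic systems}

The next result is the reason why the order does not depend on the accuracy. It
says that an oscillatory integral with boundedly many parameters can take any
shape. In this subsection, $\av{\cdot}$ is the mean over $\alpha\in\TT$.

\begin{Proposition}
\label{prop:interf}
Let $B\subseteq\R^{D}$ be compact, let $g_1,\ldots,g_D$ be positive continuous
functions on $B$, and let $\varepsilon>0$. There are positive integers $\nu,M$, a
number $a\in\mathbb C$ and numbers $w_0,\lambda_k,R_k>0$ with the following
property. If
\[
\begin{split}
 w(\alpha)&=w_0(\cos\alpha,\cos\nu\alpha,\ldots,\cos\nu^{D-1}\alpha)^T,\\
 \psi(\alpha)&=\cos M\alpha+ae^{\ii\alpha}+\bar ae^{-\ii\alpha},\\
 \Theta_k(\alpha,\xi)&=\lambda_k\psi(\alpha)+w(\alpha)^T\xi,
 \qquad J_k(\xi)=\av{e^{\ii\Theta_k}},
\end{split}
\]
then $\big|R_k|J_k|^2-g_k\big|\le\varepsilon$ on $B$ for $k=1,\ldots,D$.
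\end{Proposition}

\begin{pf}
It suffices to approximate $\sqrt{g_k}$ uniformly by a positive multiple of
$J_k$. Write $E(\alpha,\xi)=\exp(\ii w(\alpha)^T\xi)$.

\textbf{Choice of $w$.}
By the Stone--Weierstrass theorem, each $\sqrt{g_k}$ is close to a finite linear
combination of functions $\exp(\ii\omega^T\xi)$. Let $w_0$ bound the absolute
values of the entries of all these vectors $\omega$. Expanding $\alpha/2\pi$ in
base $\nu$ shows that the curve $(\alpha,\nu\alpha,\ldots,\nu^{D-1}\alpha)$ comes
within $2\pi/\nu$ of every point of $\TT^D$ in each coordinate. So for large
$\nu$, the curve $w$ passes as close as we wish to every $\omega$. Replacing point
masses by narrow bumps, we find continuous $b_k:\TT\to\mathbb C$ such that
$\av{b_kE}$ is close to $\sqrt{g_k}$. Fix $w$. Since positive factors do not
matter, we may assume $|b_k|\le1$.

\textbf{Choice of $M$.}
Let $M$ be even and put $\alpha_j=\pi j/M$ for $0\le j<2M$. Choose real
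$\chi_{k,j}$ with
\[
 e^{\ii\chi_{k,2l}}+e^{\ii\chi_{k,2l+1}}=2b_k(\alpha_{2l}),\qquad 0\le l<M.
\]
As $M\to\infty$, the sums
\begin{equation}
\label{eq:sum}
 \frac1{2M}\sum_{j=0}^{2M-1}e^{\ii\chi_{k,j}}E(\alpha_j,\xi)
\end{equation}
converge to $\av{b_kE}$ uniformly on $B$. Changing $\chi_{k,0}$ changes
\eqref{eq:sum} by at most $1/M$. Fix a large even $M$.

\textbf{Choice of $a$.}
For small $a$, the function $\psi$ has exactly $2M$ critical points
$\alpha_j(a)$. They tend to $\alpha_j$ as $a\to0$, and
$|\psi''(\alpha_j(a))|\to M^2$. Let $v_j(a)$ be the critical values. We claim that
\emph{$v_1(a),\ldots,v_{2M-1}(a)$ are rationally independent for some arbitrarily
small $a$}.

Suppose not. The $v_j$ are real analytic, and countably many zero sets of nonzero
analytic functions cannot cover a disc. So $\sum_jc_jv_j\equiv0$ for some nonzero
integer vector $c$ with $c_0=0$. The $v_j$ are power series in $a$ and $\bar a$,
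so the relation persists when $\bar a$ is replaced by an independent complex
variable. Set that variable to zero and differentiate with respect to $a$. This
gives $\sum_jc_j\zeta_j\equiv0$, where $\zeta_j$ is the value of $e^{\ii\alpha}$ at
the $j$th critical point of $\cos M\alpha+ae^{\ii\alpha}$. Thus $\zeta_j$ is the
root near $e^{\ii\alpha_j}$ of
\[
 \zeta^{2M}=1+t\zeta^{M+1},\qquad t=-2a/M .
\]
Substituting $\zeta_j=e^{\ii\alpha_j}(1+u)^{1/(2M)}$, we obtain
\[
 u=t\,e^{\ii(M+1)\alpha_j}(1+u)^{(M+1)/(2M)} .
\]
By Lagrange inversion, the coefficient of $t^n$ in $\zeta_j$, $n\ge1$, is
\[
 \frac{e^{\ii l_n\alpha_j}}{2Mn}\binom{l_n/(2M)-1}{n-1},
 \qquad l_n=1+n(M+1).
\]
It is nonzero whenever $2M$ does not divide $l_n$. Since $M$ is even, $M+1$ is
coprime to $2M$, so $l_n$ runs through all residues modulo $2M$. Hence
$\sum_jc_je^{\ii l\alpha_j}=0$ for $l=1,\ldots,2M-1$. It follows that all $c_j$
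are equal, and so they vanish. This contradiction proves the claim. Fix a small
$a$ as in the claim.

\textbf{Choice of $\lambda_k$.}
The stationary phase formula \citep[Theorem 7.7.5]{Hormander} gives, uniformly on
$B$,
\[
 \sqrt{\frac{\pi\lambda_k}{2}}\,J_k(\xi)
 =\sum_j\frac{e^{\ii(\lambda_kv_j\pm\pi/4)}E(\alpha_j(a),\xi)}
 {2|\psi''(\alpha_j(a))|^{1/2}}+O(\lambda_k^{-1}),
\]
where the sign is that of $\psi''(\alpha_j(a))$. By Kronecker's theorem, there are
arbitrarily large $\lambda_k$ for which $\lambda_kv_j\pm\pi/4$ is as close as we
wish to $\chi_{k,j}$ modulo $2\pi$, for all $j\ge1$. The right-hand side is then
close to \eqref{eq:sum}.
\end{pf}

\begin{Definition}[Quadratic system]
A \emph{quadratic system} with $n$ variables, $\ell$ terms and $m\le n$ outputs is
a system
\[
 \dot\alpha=\Omega,\qquad \dot q=Q(\alpha,q)
\]
on $\TT\times\R^n$ with output $q^o=(q_1,\ldots,q_m)^T$, of the following form.
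Each component of $Q$ is a sum of terms $c\cos(k\alpha+c')\prod_{i\in I}q_i$, where
$c,c'\in\R$, $k\in\mathbb Z$, and $I$ is a set of at most two distinct indices.
There are at most $\ell$ terms in total.
\end{Definition}

\begin{Proposition}
\label{prop:quad}
Put $D=d+m$. The system of Theorem \ref{theo:core} is a limit of quadratic systems
with $3D+1$ variables, $12D+1$ terms and $m$ outputs.
\end{Proposition}

\begin{pf}
We apply Proposition \ref{prop:limits} five times. The parameters of each step are
fixed before the next step is taken.

By (iii), we may append $\dot y=\kappa_0(v(x)-y)$ and use $y$ as the output. This
gives a smooth system $\dot\xi=G(\xi)$ with $\xi=(y,x)\in\R^D$.

On a large ball, choose $R_0$ such that all $G_k+R_0$ are positive, and apply
Proposition \ref{prop:interf} to these functions. By (i), we may pass to
$\dot\xi_k=R_k|J_k(\xi)|^2-R_0$.

For $W\in\mathbb C^D$, define the vector $V=V(\alpha,\xi,W)$ by
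$V_k=R_k\Real(e^{\ii\Theta_k}W_k)-R_0$. By (iii), with $P_k=\bar J_k$, we may pass
to
\[
\begin{split}
 \dot\xi_k&=R_k\Real(J_kW_k)-R_0,\\
 \dot W_k&=\kappa(\bar J_k-W_k)-\ii\av{w^TV}W_k .
\end{split}
\]
This is the average of the system
\[
 \dot\alpha=\Omega,\quad \dot\xi=V,\quad
 \dot W_k=\kappa(e^{-\ii\Theta_k}-W_k)-\ii\,w^TV\,W_k ,
\]
to which we may pass by (ii). In the coordinates $Z_k=e^{\ii\Theta_k}W_k$, the
terms $w^TV$ cancel, and the system reads
\[
\begin{split}
 \dot\xi_k&=R_k\Real Z_k-R_0,\\
 \dot Z_k&=\ii\Omega\big(\lambda_k\psi'(\alpha)+w'(\alpha)^T\xi\big)Z_k
 +\kappa(1-Z_k).
\end{split}
\]
Finally, by (iii), we replace $w'(\alpha)^T\xi$ by a new variable $u$ with
$\dot u=\kappa_1(w'(\alpha)^T\xi-u)$.

The result is a quadratic system in $\xi$, $u$ and the real and imaginary parts of
$Z$. Each $\xi_k$ contributes $2$ terms, each $Z_k$ contributes $9$, and $u$
contributes $D+1$.
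\end{pf}

\subsection{From quadratic systems to slab models}

\begin{Proposition}
\label{prop:mixer}
A trapped quadratic system with $n$ variables, $\ell$ terms and $m\ge1$ outputs is
a limit of clocked slab models with $m$ thresholds and of order at most
$32\ell+36n+7m+6$.
\end{Proposition}

\begin{pf}
We use the phases $\theta=(\theta_*,\vartheta,\theta_1,\ldots,\theta_n)$. In this
proof $\av{\cdot}$ is the mean over $\theta$. The phase $\alpha$ is not averaged.

\textbf{Step 1: dither and thresholds.}
For $s\in\R$, let $\varphi(s)=\av{|\cos\theta_*+s|}$. This function is even and
Lipschitz, and $\varphi'(s)=\frac2\pi\arcsin s$ for $|s|<1$. Put
$s_0=\frac12\cos\vartheta$, and fix $0=\beta_1<\cdots<\beta_m<\frac12$.

The function $\varphi_k(s)=\varphi'(s-\beta_k)+\varphi'(s+\beta_k)$ is odd and is
analytic for $|s|<1-\beta_k$. Its derivative blows up as $s\uparrow1-\beta_k$. The
$\varphi_k$ are therefore linearly independent on $[-\frac12,\frac12]$: in a
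vanishing combination, the singularity of the term with the largest index could
not cancel. The Fourier series of the functions $\varphi_k(s_0)$ contain only
cosines of odd multiples of $\vartheta$. Hence there are distinct odd
$\nu_1,\ldots,\nu_m>0$ such that the matrix
\[
 \Delta_{kl}=\tfrac12\av{\varphi_k(s_0)\cos\nu_l\vartheta}
 =\av{\varphi'(s_0-\beta_k)\cos\nu_l\vartheta}
\]
is invertible. The second equality follows by shifting $\vartheta$ by $\pi$. Since
$\varphi''>0$ on $(-1,1)$, the Gram matrix
\[
 \Gamma_{kl}=\tfrac12\av{\varphi''(s_0)\sin\nu_k\vartheta\,\sin\nu_l\vartheta}
\]
is invertible as well.

\textbf{Step 2: damped Hamiltonian form.}
We apply Proposition \ref{prop:limits}(iii) three times. First append
$q',u'\in\R^m$ with
\[
 \dot q'=\gamma'(\Gamma q^o-q'),\qquad \dot u'=-\gamma'u',
\]
and use the output $\Gamma^{-1}q'$. Next append
$\dot y=\gamma''(\Gamma^{-1}q'-y)$ and use the output $y$. Then append $u\in\R^n$
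with $\dot u=-2\gamma u-\partial_qH_0$, where
\[
 H_0=u^TQ(\alpha,q)+\gamma'(u')^T\Gamma q^o .
\]
The last step is allowed because $H_0$ does not depend on $\gamma$.

Put $H=H_0+\gamma\sum_{j\le n}u_jq_j$. For $1\le l\le m$, write $q_{n+l}=q'_l$,
$u_{n+l}=u'_l$ and $\theta_{n+l}=\nu_l\vartheta$. Let $\gamma_j=\gamma$ for $j\le n$
and $\gamma_j=\gamma'$ for $j>n$. The system is now $\dot\alpha=\Omega$ and
\begin{equation}
\label{eq:ham}
\begin{split}
 \dot q_j&=-\gamma_jq_j+\partial H/\partial u_j,\\
 \dot u_j&=-\gamma_ju_j-\partial H/\partial q_j,\qquad 1\le j\le n+m,\\
 \dot y&=\gamma''(\Gamma^{-1}q'-y).
\end{split}
\end{equation}

\textbf{Step 3: encoding $H$ in a waveform.}
Let
\[
 \sigma=\sum_{j=1}^{n+m}\sigma_j,\qquad
 \sigma_j=q_j\cos\theta_j+u_j\sin\theta_j .
\]
For a real trigonometric polynomial $\tau(\alpha,\theta)$, put
\[
 H_\delta[\tau]=\av{\varphi(s_0+\delta\sigma)\,\tau}.
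\]
We construct $\tau_\delta$ such that $H_\delta[\tau_\delta]\to H$ in $C^1$ on
compact sets as $\delta\to0$. The map $\tau\mapsto H_\delta[\tau]$ is linear and
commutes with multiplication by functions of $\alpha$. So we can treat the terms of
$H$ separately. All remainders below are $C^1$ bounds on compact sets. They follow
from the analyticity of $\varphi$ on $(-1,1)$.

Consider a monomial $\mu$ of $u^TQ$ or of $\sum_{j\le n}u_jq_j$. Its degree $k$ is
$1$, $2$ or $3$. It is a product of factors $q_j$, $u_j$ or $q_ju_j$ with distinct
indices $j\le n$. Let $t_\mu$ be the product of the corresponding factors
$\cos\theta_j$, $\sin\theta_j$ or $\sin2\theta_j$.

Expand $\sigma^et_\mu$ and average over $\theta_1,\ldots,\theta_n$. A product of the
$\sigma_j$ survives only if each $\sigma_j$ occurs at least as often as the index
$j$ occurs in $\mu$. The average is therefore zero for $e<k$. For $e=k$ it is a
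positive multiple of $\mu$, because the means of $\sigma_j\cos\theta_j$,
$\sigma_j\sin\theta_j$ and $\sigma_j^2\sin2\theta_j$ are $q_j/2$, $u_j/2$ and
$q_ju_j/2$.

Let $\tau_\mu=t_\mu$ if $k=2$, and $\tau_\mu=t_\mu\cos\vartheta$ if $k$ is odd. The
numbers $\av{\varphi'(s_0)\cos\vartheta}$, $\av{\varphi''(s_0)}$ and
$\av{\varphi'''(s_0)\cos\vartheta}$ are positive. So Taylor's formula gives
\begin{equation}
\label{eq:mono}
 H_\delta[\tau_\mu]=c_\mu\delta^k\mu+O(\delta^{k+1}),\qquad c_\mu>0 .
\end{equation}

For the remaining part of $H$, take $\tau_l=\cos\theta_l\sin\nu_l\vartheta$ with
$1\le l\le m$. The Taylor term of order zero vanishes. So does the term of order
one, since $\varphi'(s_0)\sin\nu_l\vartheta$ is odd in $\vartheta$. The average of
$\sigma^2\cos\theta_l$ over $\theta_1,\ldots,\theta_n$ is $q_l\sum_{j>n}\sigma_j$.
The cosines in this sum drop out by the same oddness. Hence
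\begin{equation}
\label{eq:out}
 H_\delta[\tau_l]=\delta^2q_l(\Gamma u')_l+O(\delta^3).
\end{equation}

Divide the waveforms in \eqref{eq:mono} and \eqref{eq:out} by $c_\mu\delta^k$ and
$\delta^2$, multiply them by the coefficients of $H$, and add them. This gives
$\tau_\delta$. A product of at most five sinusoids is a sum of at most $16$
sinusoids. So $\tau_\delta$ is a sum of at most $16(\ell+n)+2m$ terms
$c\cos(\chi+c')$, where each $\chi$ is an integer combination of $\alpha$ and the
entries of $\theta$.

\textbf{Step 4: the model.}
For $\delta,\eta>0$, put
\[
 s=\cos\theta_*+s_0+\delta\sigma+\eta\tau_\delta .
\]
Let $Y\in\R^m$ have the entries $Y_k=|s-\beta_k|-\av{\varphi(s_0-\beta_k)}$. Fix
$\omega\in\R^{n+2}$ with rationally independent entries. Consider the system
$\dot\alpha=\Omega$, $\dot\theta=\Lambda\omega$ and
\begin{equation}
\label{eq:model}
\begin{split}
 \dot q_j&=-\gamma_jq_j+(\delta/\eta)\,|s|\sin\theta_j,\\
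 \dot u_j&=-\gamma_ju_j-(\delta/\eta)\,|s|\cos\theta_j,\\
 \dot y&=\gamma''\big(\delta^{-1}(\Delta\Gamma)^{-1}Y-y\big).
\end{split}
\end{equation}
We compute its average on a compact set, for small $\delta$. Averaging over
$\theta_*$ turns $|s|$ into $\varphi(s_0+\delta\sigma+\eta\tau_\delta)$.

Shifting $\vartheta,\theta_1,\ldots,\theta_n$ by $\pi$ changes the signs of $s_0$,
of $\sigma$, and of every $\sin\theta_j$ and $\cos\theta_j$. This includes $j>n$,
because the $\nu_l$ are odd. As $\varphi$ is even, we get
$\av{\varphi(s_0+\delta\sigma)e^{\ii\theta_j}}=0$. So for fixed $\delta$ and
$\eta\to0$,
\[
 \frac\delta\eta\av{|s|\sin\theta_j}\to
 \delta\av{\varphi'(s_0+\delta\sigma)\tau_\delta\sin\theta_j}
 =\frac{\partial H_\delta[\tau_\delta]}{\partial u_j}.
\]
In the same way, $(\delta/\eta)\av{|s|\cos\theta_j}$ tends to
$\partial H_\delta[\tau_\delta]/\partial q_j$. Moreover, $\av{Y_k}$ tends to
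\[
 \delta\av{\varphi'(s_0-\beta_k)\sigma}+O(\delta^2)
 =\delta(\Delta q')_k+O(\delta^2).
\]
Thus, along a suitable sequence of pairs $(\delta,\eta)$, the average of
\eqref{eq:model} converges to \eqref{eq:ham} uniformly on compact sets. By
Proposition \ref{prop:limits}(i) and (ii), the system \eqref{eq:ham} is a limit of
the systems \eqref{eq:model}.

\textbf{Step 5: linear coordinates.}
Let $z_1$ list the numbers $e^{\ii\chi}$, where $\chi$ runs through $\alpha$, the
entries of $\theta$, and the combinations occurring in $\tau_\delta$. In real
coordinates, $\dot z_1=A_0z_1$ with $A_0$ skew-symmetric. The map
$(\alpha,\theta)\mapsto z_1$ embeds $\TT^{n+3}$ as an invariant torus $\mathcal T$.

Put $\zeta_j=(q_j+\ii u_j)e^{-\ii\theta_j}$. Then $\sigma_j=\Real\zeta_j$ and
\[
 \dot\zeta_j=-(\gamma_j+\ii\dot\theta_j)\zeta_j-\ii(\delta/\eta)|s| ,
\]
where $\dot\theta_j$ is a constant. The signal $s$ is a real linear function of
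$(z_1,\zeta)$, and $|s|=|s-\beta_1|$. So in the coordinates $(z_1,\zeta,y)$, the
system \eqref{eq:model} is a clocked slab model with $m$ thresholds. Its order is
at most
\[
 2\big(n+3+16(\ell+n)+2m\big)+2(n+m)+m,
\]
which is the stated bound.
\end{pf}

\begin{pf}[Proof of Theorem \ref{theo:core}]
Combine Propositions \ref{prop:quad} and \ref{prop:mixer}. With $n=3D+1$ and
$\ell=12D+1$, the order is at most $492D+7m+74\le600D$.
\end{pf}

\section{Approximate realization theory of \CPWL{s}}
\label{sect:real}

Theorem \ref{theo:core} spends one threshold on each output. Linear differential
relations among the outputs allow thresholds to be exchanged for states. In this
section we show that the Hankel matrix describes this exchange, and that no other
saving of modes is possible.

\subsection{Existence and near-minimality}

\begin{Definition}[Hankel matrix]
Fix $x_*\in X$. The \emph{Hankel matrix} of $\SYS$ has rows indexed by $(j,i)$,
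where $j\ge0$ and $1\le i\le p$, and columns indexed by $(l,x)$, where $l\ge0$ and
$x\in X$. Its entries are
\[
 L^{j+l}h_i(x)-L^{j+l}h_i(x_*).
\]
We write $\rho(k)$ for the rank of the rows with $j<k$, and we define $N_*(K)$ by
\eqref{eq:nstar}.
\end{Definition}

The entries are differences of derivatives of output trajectories at $t=0$, so
they depend only on the external behavior. If a smooth function is constant on
$X$, then its Lie derivative vanishes on $X$, by forward invariance. Hence
\emph{$\rho(k)$ is the dimension of the span of the functions $L^jh_i|_X$ with
$j<k$, modulo constants}.

\begin{Theorem}[Approximate $K-N$ realization]
\label{theo:main}
Let $K\ge1$ and $m=\min\{K-1,p\}$.
\begin{enumerate}
\item[(a)] We have $N_{\min}(K)\ge N_*(K)$. If $\SYS$ is observable and
$\Int X\ne\emptyset$, then also $N_{\min}(K)\ge d$.
\item[(b)] We have $N_{\min}(K)\le N_*(K)+600(d+m)$. When the right-hand side is
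finite, slab models with $m$ thresholds achieve this bound.
\item[(c)] The limit $r=\lim_k\rho(k)/k$ exists and lies in $\{0,\ldots,p\}$. The
number $N_{\min}(K)$ is finite if and only if $K\ge r+1$.
\end{enumerate}
\end{Theorem}

For $K=1$, part (c) is the familiar condition that the Hankel rank be finite. Each
further mode allows the rank to grow by one more per block row. The proof uses two
structural facts, one about the models and one about $\SYS$.

\begin{Proposition}
\label{prop:lure}
For every \CPWL\ with $K$ modes there is a continuous map $v:\R^N\to\R^{K-1}$ such
that
\[
 f(z)=Az+a+Bv(z),\qquad g(z)=Cz+c_0+C'v(z)
\]
with constant coefficients.
\end{Proposition}

\begin{pf}
Let $\phi_1,\phi_2,\ldots$ be the distinct affine maps of the modes. Remove from
$\R^N$ those sets $\{\phi_i=\phi_j\}$ that have codimension at least two. The
remaining set $O$ is connected and dense. It is covered by the relatively closed
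sets $O_i=\{z\in O:(f,g)(z)=\phi_i(z)\}$. So the intersection graph of the nonempty
$O_i$ is connected.

If $O_i$ meets $O_j$ and $i\ne j$, then $\phi_i-\phi_j$ vanishes on a hyperplane,
so its values are multiples of one vector. A spanning tree has at most $K-1$
edges. Hence, if $i$ is its root, $(f,g)-\phi_i$ takes its values in a subspace of
dimension at most $K-1$. This holds on $O$, and by continuity everywhere.
\end{pf}

\begin{Proposition}
\label{prop:linear}
The limit $r$ exists and lies in $\{0,\ldots,p\}$, and $N_*(K)<\infty$ if and only
if $K\ge r+1$. In that case there are maps $\Xi:\R^d\to\R^{N_*(K)}$ and
$v:\R^d\to\R^m$, whose components are linear combinations of the $L^jh_i$, such
that on $X$
\begin{equation}
\label{eq:lin}
 L\Xi=A\Xi+a+Bv,\qquad h=C\Xi+c_0+C'v
\end{equation}
with constant coefficients.
\end{Proposition}

\begin{pf}
Order the pairs $(j,i)$ lexicographically. Let $k_i\le\infty$ be the least $j$ for
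which $L^jh_i|_X$ is a combination of its predecessors and a constant. Applying
$L$ shows that the same holds for all larger $j$. Therefore
\[
 \rho(k)=\sum_{i=1}^p\min\{k,k_i\},
\]
and $r$ is the number of infinite $k_i$. If $K-1<r$, then $N_*(K)=\infty$. If
$K-1\ge p$, then $N_*(K)=0$ and we take $v=h$.

Suppose that $r\le m=K-1<p$. Let $I$ consist of $p-m$ indices with the smallest
$k_i$. Then $\rho(k)-mk\le\sum_{i\in I}k_i$, with equality at $k=\max_{i\in I}k_i$.
So $N_*(K)=\sum_{i\in I}k_i<\infty$.

For each $i\in I$ there are row vectors $P_{i,j}$ such that
$\sum_{j=0}^{k_i}P_{i,j}L^jh$ is constant on $X$, and such that the last nonzero
entry of $P_{i,k_i}$ is in position $i$. The leading rows $P_{i,k_i}$ are thus
independent. Complete them to a basis by the rows of an $m\times p$ matrix $P'$,
and put $v=P'h$. For $0\le l\le k_i$, define
\[
 \Xi_{i,l}=\sum_{j=0}^lP_{i,k_i-l+j}L^jh .
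\]
Then $\Xi_{i,k_i}$ is constant on $X$, and for $l<k_i$,
\[
 L\Xi_{i,l}=\Xi_{i,l+1}-P_{i,k_i-l-1}h .
\]
Furthermore, $h$ is a linear function of $v$ and of the functions
$\Xi_{i,0}=P_{i,k_i}h$. So $\Xi=(\Xi_{i,l})_{i\in I,\,l<k_i}$ satisfies
\eqref{eq:lin}.
\end{pf}

\begin{pf}[Proof of Theorem \ref{theo:main}]
\textbf{(a)} Assume that $\SYS$ is $K-N$ approximable. Fix $k\ge1$ and a smooth
function $\chi\ge0$ with support in $(0,1)$ and integral one. For a continuous
signal $u$, put $M_j(u)=(-1)^j\int u\,\chi^{(j)}$. Along any trajectory of a model,
Proposition \ref{prop:lure} and integration by parts give
\[
\begin{split}
 M_{j+1}(z)&=AM_j(z)+M_j(a)+BM_j(v),\\
 M_j(y)&=CM_j(z)+M_j(c_0)+C'M_j(v).
\end{split}
\]
Hence $(M_j(y))_{j<k}$ is an affine function of $M_0(z)$ and $(M_j(v))_{j<k}$. For
a given model, any $N+(K-1)k+2$ of these vectors are therefore affinely dependent.

Affine dependence is preserved under limits. Letting $\varepsilon\to0$ transfers
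the property to the outputs of $\SYS$. Letting the support of $\chi$ shrink to $0$
transfers it to the vectors $(L^jh(x))_{j<k}$, $x\in X$. Their affine hull has
dimension $\rho(k)$. So $\rho(k)\le N+(K-1)k$.

Now let $\SYS$ be observable, and let $X$ contain a sphere of dimension $d-1$. By
compactness, there are $\varepsilon,T>0$ such that the outputs from any two
antipodal points of the sphere differ by more than $2\varepsilon$ somewhere on
$[0,T]$. If $N<d$, then by the Borsuk--Ulam theorem $\iota$ takes the same value at
two antipodal points. This contradicts Definition \ref{def:approx}.

\textbf{(b)} Assume that $N_*(K)<\infty$, and take $\Xi$ and $v$ from Proposition
\ref{prop:linear}. If $m=0$, then \eqref{eq:lin} is an exact affine realization.

Otherwise, modify $F$ far from $X$ so that $F(x)=-x$ outside some ball. A larger
closed ball $X_1$ is then trapping. Apply Theorem \ref{theo:core} to
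$(\R^d,F,v,X_1)$ with accuracy $\varepsilon'$, and denote the output of the
resulting slab model by $\hat v$. Append the affine system
\begin{equation}
\label{eq:cascade}
 \dot\xi=A\xi+a+B\hat v,\qquad y=C\xi+c_0+C'\hat v .
\end{equation}
This adds $N_*(K)$ states and no threshold. For $x\in X$, start the cascade at
$(\iota(x),\Xi(x))$. By \eqref{eq:lin}, its output error on $[0,T]$ is
$O(\varepsilon')$, uniformly in $x$.

\textbf{(c)} This follows from (a), (b) and Proposition \ref{prop:linear}.
\end{pf}

\subsection{Unbounded time}

Definition \ref{def:approx} says nothing about times after $T$, or about model
states outside $\iota(X)$. Both can be controlled with models of the same size.

We say that $\SYS$ has an \emph{undamped harmonic output component} if some complex
linear combination $\phi$ of the $L^jh_i$ is nonconstant on $X$, while
$L\phi-\ii\omega\phi$ is constant on $X$ for some $\omega\in\R$.

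\begin{Theorem}[Unbounded time]
\label{theo:all}
Let $X$ be trapping, let $K\ge2$, and let $N_*(K)<\infty$. If $K\le p$, assume that
$\SYS$ has no undamped harmonic output component. Then for all $\varepsilon,T>0$
there are a slab model with $m=\min\{K-1,p\}$ thresholds and of order at most
$N_*(K)+600(d+m)$, a bounded open set $Z$ of its states, and continuous maps
$\Pi:Z\to X$ and $\iota:\Int X\to Z$, such that the following holds. We have
$\Pi\circ\iota=\mathrm{id}$ and $\Psi_T(Z)\subseteq Z$. For all $z\in Z$ and
$t\in[0,2T]$,
\[
\begin{split}
 \|\Pi(\Psi_T(z))-\Phi_T(\Pi(z))\|&\le\varepsilon,\\
 \|g(\Psi_t(z))-h(\Phi_t(\Pi(z)))\|&\le\varepsilon .
\end{split}
\]
\end{Theorem}

Every time window of length $T$ lies in an interval $[jT,(j+2)T]$. So the theorem
implies that \emph{on every such window, however late, every output of the model
started in $Z$ is within $\varepsilon$ of an output of $\SYS$}. Since $Z$ is open,
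no exact initialization is needed.

\begin{pf}
\textbf{Stabilization.}
We first arrange that $A$ in \eqref{eq:lin} is Hurwitz. If $K>p$, then $\Xi$ is
absent and there is nothing to do. Otherwise, suppose that $bA=\lambda b$ and
$bB=0$ for a nonzero complex row vector $b$, with $\Real\lambda\ge0$. Then
$\phi=b\,\Xi$ satisfies $L\phi=\lambda\phi+ba$ on $X$.

If $\phi$ were constant on $X$, the components of $\Xi$ would be dependent modulo
constants. Then \eqref{eq:lin} would give $\rho(k)\le N_*(K)-1+mk$ for all $k$,
contradicting \eqref{eq:nstar}. So $\phi(x)\ne\phi(x')$ for some $x,x'\in X$. The
difference
\[
 \phi(\Phi_t(x))-\phi(\Phi_t(x'))=e^{\lambda t}(\phi(x)-\phi(x'))
\]
is bounded for $t\ge0$, so $\Real\lambda=0$. This is excluded by assumption.

By the Hautus test, $A+BR$ is Hurwitz for some matrix $R$. Replacing $v$ by
$v-R\,\Xi$ and adjusting $A$ and $C$, we may assume that $A$ is Hurwitz. Choose a
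norm in which $\|e^{AT}\|<1$.

\textbf{Trapping the cascade.}
Apply Theorem \ref{theo:core} to $(\R^d,F,v,X)$ with accuracy $\varepsilon'$. This
gives $U'$, $\Pi'$ and $\iota'$. Append \eqref{eq:cascade}, and put
\[
 U''=\{(z,\xi):z\in U',\ \|\xi-\Xi(\Pi'(z))\|\le\eta\}.
\]
For a solution starting in $U''$, let $x=\Pi'(z(0))$. On $[0,2T]$ we have
\[
 \xi(t)-\Xi(\Phi_t(x))=e^{At}\big(\xi(0)-\Xi(x)\big)+O(\varepsilon'),
\]
and $\Xi(\Pi'(z(T)))=\Xi(\Phi_T(x))+O(\varepsilon')$. The constants do not depend on
the model. Choose $\eta$ small and then $\varepsilon'$ much smaller. The cascade is
then trapped by $U''$. It $\varepsilon/2$-simulates $(\R^d,F,h,X)$ through the maps
$\Pi''(z,\xi)=\Pi'(z)$ and $\iota=(\iota',\Xi)$.

\textbf{Leaving the clock torus.}
The cascade is a clocked slab model. Write its state as $(z_1,z_2)$. Let $\varrho$
be the nearest-point map onto $\mathcal T$, which is continuous near $\mathcal T$.
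The isometries $e^{A_0t}$ commute with $\varrho$ and preserve the distance to
$\mathcal T$. Put
\[
 Z=\{\dist(z_1,\mathcal T)<\eta',\ (\varrho(z_1),z_2)\in\Int U''\},
\]
where the interior is relative to $\{z_1\in\mathcal T\}$. Put
$\Pi(z_1,z_2)=\Pi''(\varrho(z_1),z_2)$.

The set $Z$ is open and bounded, and it contains $\iota(\Int X)$. The solutions from
$(z_1,z_2)$ and $(\varrho(z_1),z_2)$ stay $O(\eta')$ apart on $[0,2T]$, and
$\Psi_T(U'')$ is a compact subset of $\Int U''$. So all assertions hold for small
$\eta'$.
\end{pf}

\begin{Corollary}[Multistable systems]
\label{cor:multi}
Under the assumptions of Theorem \ref{theo:all}, let $X_0\subseteq\Int X$ be a
compact set covered by the basins of finitely many asymptotically stable
equilibria. Then for every $\varepsilon>0$ there is a model of the size stated there
such that
\[
 \|g(\Psi_t(\iota(x)))-h(\Phi_t(x))\|\le\varepsilon
\]
for all $x\in X_0$ and all $t\ge0$.
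\end{Corollary}

\begin{pf}
Choose $\eta\le\varepsilon/2$ such that the closed $2\eta$-ball around each
equilibrium $e$ lies in its basin, and outputs starting in that ball stay within
$\varepsilon/4$ of $h(e)$. Choose $T$ such that every solution from $X_0$ or from
these balls is within $\eta$ of its limit for $t\ge T$. Apply Theorem
\ref{theo:all} with accuracy $\eta$.

The error on $[0,T]$ is at most $\eta$. If $\Phi_t(x)\to e$, then by induction
$\Pi(\Psi_{jT}(\iota(x)))$ is within $2\eta$ of $e$ for all $j\ge1$. So for $t\ge T$,
the model output is within $\eta+\varepsilon/4$ of $h(e)$. The true output is within
$\varepsilon/4$ of $h(e)$.
\end{pf}

\section{Consequences for identification}
\label{sect:ident}

Bounding $K$ and $N$ prevents the exact collapse to one mode found by \cite{WPP}.
For scalar data of finite precision, it does not restrict the possible outputs at
all, once $K\ge2$ and $N$ exceeds an absolute constant.

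\begin{Corollary}
\label{cor:dense}
Every continuous function $[0,1]\to\R$ is a uniform limit of outputs of \CPWL{s}
with two modes and of order at most $1200$.
\end{Corollary}

\begin{pf}
Take $\dot x=-x$, $X=[-1,1]$ and $x(0)=1$. The outputs $h(e^{-t})$ with smooth $h$
are dense in $C[0,1]$. Apply Theorem \ref{theo:main}(b) with $d=p=1$ and $K=2$.
\end{pf}

Thus finitely many output samples can be fitted arbitrarily well within this class,
while the prediction at any other instant is chosen at will. A guarantee of
generalization must use more than $K$ and $N$, for instance a bound on the
coefficients. On the other hand, Theorem \ref{theo:main}(c) attaches to the external
behavior an intrinsic number of modes, namely $r+1$.

\begin{Example}[Regulatory networks]
Consider a smooth network with $d$ species on a trapping set, with one measured
concentration. Corollary \ref{cor:multi} applies with two modes and $600(d+1)$
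states, even if the network has $2^d$ stable equilibria. The modes of the model do
not correspond to these equilibria. Each equilibrium is represented by a rapidly
switching regime with an almost constant output.
\end{Example}

\begin{Example}[Lorenz system]
Let
\[
\begin{split}
 \dot x_1&=a(x_2-x_1),\qquad \dot x_2=bx_1-x_2-x_1x_3,\\
 \dot x_3&=x_1x_2-cx_3,
\end{split}
\]
with $a,b,c>0$, and let $X$ be a trapping ellipsoid. We claim that the functions
$L^jx_1$ and $L^jx_3$, $j\ge0$, are independent modulo constants.

Give $x_1,x_2,x_3$ the weights $1,2,2$. The part of $L$ that raises the weight is
$L_0=ax_2\partial_1-x_1x_3\partial_2+x_1x_2\partial_3$, and it raises the weight by
one. Its flow preserves $x_2^2+x_3^2$ and is complete. If $L_0^jx_1$ or $L_0^jx_3$
vanished identically, then $x_2$ or $x_3$, respectively, would be a bounded
polynomial in $t$ along every solution of $L_0$. It would then be constant, which is
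false. So $L^jx_1$ and $L^jx_3$ have the weighted degrees $j+1$ and $j+2$. The former
are odd and the latter are even under $(x_1,x_2)\mapsto(-x_1,-x_2)$. This proves the
claim.

For the full observation $h(x)=x$, we have $x_2=x_1+Lx_1/a$, and hence $\rho(k)=2k+1$
for $k\ge1$. So \emph{at bounded order, three modes are necessary and sufficient}.
The claim also excludes undamped harmonic output components, so Theorem
\ref{theo:all} applies with $K=3$.

For $h=(x_1,L^nx_1)$, we get $\rho(k)=k+\min\{k,n\}$. Therefore
\[
 n\le N_{\min}(2)\le n+2400,\qquad N_{\min}(3)\le3000 .
\]
Hence one additional mode can save arbitrarily many states.
\end{Example}

\section{Conclusions}

For smooth autonomous systems on compact forward invariant sets, the ranks of the
Hankel matrix determine exactly how many modes a continuous piecewise-linear model of
bounded order needs on finite horizons. They determine its order up to an additive
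term $600(d+K)$. Neither number depends on the accuracy. The exact minimal order, the
necessary growth of the coefficients and the case of systems with inputs remain open.

\end{document}
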